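# One Event and One Pigeonhole: A Short Regret Proof for Mobile Split Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mobile split learning requires a controller to match users to edge servers while learning how reliable each pairing is. Kim, Zuo, Zhang and Joe-Wong showed that their algorithm Edge-MSL:C has regret $O(U\sqrt{ST\ln T})$ with $U$ users, $S$ servers and $T$ rounds. Their proof defers to a gap-based analysis of combinatorial bandits. We give a complete proof in three short steps, quoting only Hoeffding's inequality. It uses no reward gaps, no series of failure probabilities and no Cauchy–Schwarz inequality. It bounds the expected regret by $11U\sqrt{ST\ln T}$ for all $U\le S$, all $T\ge2$ and every mobility pattern. We also derive the companion lower bound for distributed algorithms from one telescoping sum.**

## I. Introduction

In **split learning**, a user keeps the first layers of a neural network and offloads the rest to a server. When users move, the servers within their reach change, and so does the best assignment of users to servers. Kim et al. [1] model this as a contextual combinatorial bandit. Their main guarantee [1, Theorem 1] is that Edge-MSL:C, which computes a maximum-weight matching of upper confidence bounds (UCBs) in each round, has regret $O(U\sqrt{ST\ln T})$.

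The argument in [1] establishes an inequality for one round and leaves the rest to Wang and Chen [2]. We ask: **how little is needed for a complete proof?**

### A. Challenges: A Growing Bonus and a Moving Optimum

The first difficulty is the **growing bonus**. The algorithm does not know $T$, so its confidence intervals depend on $\ln t$ and are least reliable early in the run. The usual treatment defines a failure event for every round and sums a series of probabilities.

The second is the **moving optimum**. The analysis in [2] is organized around reward gaps between allocations, and here those gaps change with the users' locations. Users also compete for servers, so no user runs a bandit algorithm of its own.

### B. Our Approach: Discard Early Rounds, Then Count by User

Our **technical contributions** are the following.

- We give a *self-contained proof of the centralized bound* (Theorem 1). The first $\sqrt{ST}$ rounds can be given up entirely, and afterwards one event validates all the confidence intervals. The remaining regret is controlled by one observation: among any $k$ allocations of a user, at least $k/S$ go to the same server.
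- We give a *finite-time proof of the distributed lower bound* (Theorem 2) that needs neither a Markov chain nor a stationary distribution.

Section II reviews earlier proofs, and Section III fixes the model. Sections IV and V prove the two theorems. Section VI compares our argument with the earlier ones, and Section VII concludes.

| Symbol | Meaning |
|---|---|
| $w^t_{u,s}$ | Known weight of user $u$ at server $s$ in round $t$ |
| $\mu_{u,s}$ | Unknown success probability of the pair $(u,s)$ |
| $z^t_{u,s}$, $\bar\mu^t_{u,s}$ | Number and average of the pair's outcomes observed before round $t$ |
| $\hat\mu^t_{u,s}$ | UCB index of the pair in round $t$ |
| $I^C_t$, $I^*_t$ | Chosen and optimal allocations in round $t$ |

TABLE I: Notation.

## II. Related Work

**Gap-based analyses** of combinatorial UCB extend that of UCB1 [3]. Kveton et al. [4] prove a gap-dependent bound through an infinite cascade of events, and then obtain a gap-free bound by splitting the gaps at a threshold. Wang and Chen [2] replace the cascade with "reverse amortization," which charges the errors of well-sampled arms to poorly sampled ones. Bounds of the same order are known when the set of available arms changes over time [5].

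**Direct analyses** are the simplest earlier proofs we know, and the closest to ours. They work on a "clean event" [6, Chapter 1] and use optimism to bound the regret by a sum of confidence widths. They then regroup this sum by arm and apply Cauchy–Schwarz or Jensen's inequality to the final play counts. See [7] for width-based bounds on matchings and [8] for a recent use of the template. We keep its clean event and its optimism inequality, the latter of which also appears in [1].

**Our other two devices** also have precedents. Bounding the $k$-th largest width is an idea of Russo and Van Roy [9], developed for the eluder dimension and reused in [10]. For a single user it reduces to the pigeonhole principle. Discarding an initial segment of rounds is common, and [11] does so alongside per-round confidence events. Our contribution is to combine these devices so that the per-round events and the final play counts both disappear.

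## III. System Model and Problem Formulation

**Physical Model.** As in [1], there are $S$ servers and $U\le S$ users. An *allocation* $I$ is a set of $U$ user-server pairs that gives each user a different server. Before round $t$, the controller sees the weights
$$w^t_{u,s}=Y_uX_{l^t_u,s}\in[0,1].$$
Here $Y_u$ measures data quality, and $X_{l^t_u,s}$ describes whether server $s$ is in range of the user's location $l^t_u$. We assume nothing about how the weights evolve.

**Reward and Feedback.** An allocated pair earns $w^t_{u,s}\xi$, where the *outcome* $\xi$ is a fresh Bernoulli$(\mu_{u,s})$ variable. The outcome is therefore observed whenever the weight is positive. If outcomes are also reported at weight zero, then $z^t_{u,s}$ is the number of earlier allocations of the pair. If they are not, such allocations supply no sample and are not counted. Our proof covers both cases.

We use the standard representation in which each pair has an i.i.d. sequence of outcomes, drawn in advance, and each observation reveals the next term [12, Section 4.6].

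**Regret.** For a vector $\nu$ indexed by pairs, let
$$r_t(I,\nu)=\sum_{(u,s)\in I}w^t_{u,s}\,\nu_{u,s},$$
and let $I^*_t$ maximize $r_t(\cdot,\mu)$ over allocations. The regret against this dynamic optimum is
$$\mathcal R_C(T)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=r_t(I^*_t,\mu)-r_t(I^C_t,\mu)\in[0,U].\tag{1}$$

## IV. Centralized Regret Upper Bound

**Edge-MSL:C Algorithm.** In round $t$, the controller picks an allocation $I^C_t$ that maximizes $r_t(\cdot,\hat\mu^t)$, with ties broken arbitrarily, where
$$\hat\mu^t_{u,s}=\bar\mu^t_{u,s}+\sqrt{\frac{2\ln t}{z^t_{u,s}}}.\tag{2}$$
The index of a pair with $z^t_{u,s}=0$ is not specified in [1]. We set it to $1$, as in [2]. Remark 1 covers the other usual choices.

**Regret Analysis.** We quote only Hoeffding's inequality [13]: if $m$ is the average of $n$ i.i.d. variables in $[0,1]$, then $\Pr(|m-\mathbb Em|>x)\le2e^{-2nx^2}$ for every $x>0$.

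**Theorem 1** (Regret of Edge-MSL:C)**.** *Let $U\le S$ and $T\ge2$. With probability at least $1-2/T$,*
$$\mathcal R_C(T)\le U\sqrt{ST}+8U\sqrt{ST\ln T}.\tag{3}$$
*Consequently, $\mathbb E[\mathcal R_C(T)]\le11\,U\sqrt{ST\ln T}$.*

*Proof:* Call a round $t\le T$ *late* if $t>\sqrt{ST}$. The other rounds cost at most $U\sqrt{ST}$ in total.

*1) One event.* Suppose that, for every pair and every $n\le T$, the average of the pair's first $n$ outcomes is within $\sqrt{\ln(ST)/n}$ of its mean. By Hoeffding's inequality and a union bound, this fails with probability at most $UST\cdot2(ST)^{-2}\le2/T$.

In a late round $2\ln t>\ln(ST)$, so the bonus in (2) exceeds the estimation error. The index thus lies above the mean by at most twice the bonus. Since $z\ge(z+1)/2$ for $z\ge1$,
$$0\le\hat\mu^t_{u,s}-\mu_{u,s}\le4\sqrt{\frac{\ln T}{z^t_{u,s}+1}}.\tag{4}$$
This also holds when $z^t_{u,s}=0$, because the index is then $1$.

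*2) Optimism.* In a late round, let $g_{u,t}=w^t_{u,s}(\hat\mu^t_{u,s}-\mu_{u,s})\ge0$, where $s$ is the server given to $u$. By (4) and the choice of $I^C_t$,
$$r_t(I^*_t,\mu)\le r_t(I^*_t,\hat\mu^t)\le r_t(I^C_t,\hat\mu^t).$$
Subtracting $r_t(I^C_t,\mu)$ gives
$$\Delta_t\le\sum_{u=1}^U g_{u,t}.\tag{5}$$

*3) Pigeonhole.* Fix a user $u$ and take any $k$ late rounds with $g_{u,t}>0$. In each of them the user's pair has positive weight, so its outcome is observed. At least $k/S$ of these rounds use the same server $s$, and in the last of those $z^t_{u,s}+1\ge k/S$. By (4), the $k$-th largest of the numbers $g_{u,t}$ is therefore at most $4\sqrt{S\ln T/k}$. Hence
$$\sum_{t\text{ late}}g_{u,t}\le\sum_{k=1}^T4\sqrt{\frac{S\ln T}{k}}\le8\sqrt{ST\ln T}.$$

Summing over users proves (3). The failure event adds at most $UT\cdot2/T=2U$ to the expectation, and $\sqrt{ST}+2\le3\sqrt{ST\ln T}$ for $T\ge2$. ∎

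**Remark 1** (Other Conventions)**.** *Theorem 1 holds with the same constants if (i) indices are clipped at $1$, (ii) the first $S$ rounds are spent on an initial sweep, or (iii) unobserved pairs receive an arbitrarily large index, so as to force exploration.*

In case (i), clipping preserves (4). In case (ii), no round of the sweep is late, since $\min(S,T)\le\sqrt{ST}$.

In case (iii), fix a late round and let $F$ consist of the unobserved pairs of positive weight in $I^C_t$. Delete from $I^*_t$ the at most $2|F|$ pairs that share a user or server with a pair in $F$. Insert $F$ and extend the result to an allocation $J$, which is possible since $U\le S$. Both $I^C_t$ and $J$ contain $F$, and $\hat\mu^t\ge\mu$ still holds, so
$$r_t(I^C_t\setminus F,\hat\mu^t)\ge r_t(J\setminus F,\hat\mu^t)\ge r_t(I^*_t,\mu)-2|F|.$$
Thus (5) holds once we redefine $g_{u,t}=2$ for the users in $F$. Since $2\le4\sqrt{\ln T}$, Step 3 is unchanged.

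## V. Distributed Regret Lower Bound

Without a controller, one user's movement can spoil an optimal allocation, and the users need time to find a new one. Let $\mathcal R_D(T)$ be the regret of a distributed algorithm against $I^*_t$. The regret of each round is nonnegative, and we call the round *suboptimal* if it is positive and *optimal* otherwise.

The proof of [1, Theorem 2] models these two states as a Markov chain that loses optimality with probability $p_m$ and regains it with probability $p_o$. Like [1], we take these rates as hypotheses, but we need them only as inequalities.

**Theorem 2** (Distributed Lower Bound)**.** *Suppose that, in every round, the following hold.*

- *Given that the round is optimal, the next is suboptimal with probability at least $p_m>0$.*
- *Given that the round is suboptimal, its expected regret is at least $\Delta_{\min}>0$, and the next round is optimal with probability at most $p_o$.*

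*Then $\mathbb E[\mathcal R_D(T)]\ge\Delta_{\min}(p_mT-1)/(p_m+p_o)$ for every $T$. In particular,*
$$\liminf_{T\to\infty}\frac{\mathbb E[\mathcal R_D(T)]}{T}\ge\frac{\Delta_{\min}}{1+p_o/p_m}>0.$$

*Proof:* Let $q_t$ be the probability that round $t$ is suboptimal. Then $q_{t+1}-q_t\ge p_m(1-q_t)-p_oq_t$. Summing over $t\le T$ gives
$$1\ge q_{T+1}-q_1\ge p_mT-(p_m+p_o)\sum_{t=1}^Tq_t.$$
The claim follows because $\mathbb E[\mathcal R_D(T)]\ge\Delta_{\min}\sum_{t\le T}q_t$. ∎

## VI. Evaluation

Table II lists what each route to Theorem 1 requires beyond Hoeffding's inequality and optimism, when it is applied to the index (2).

| Route | Reward gaps | Confidence events | Summing the widths |
|---|---|---|---|
| [1] through [2] | Yes | One per round, then a series | Reverse amortization with sampling thresholds |
| [4] | Yes | One per round, then a series | Infinite cascade of events, then a gap threshold |
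| Direct template [6]–[8] | No | One per round, then a series | Regroup by pair, bound $\sum k^{-1/2}$, apply Cauchy–Schwarz to the counts |
| This paper | No | One in total | Pigeonhole, bound $\sum k^{-1/2}$ |

TABLE II: Ingredients of the proofs.

**Gap-Based Proofs.** Relative to [1], [2] and [4], we remove the main technical device altogether. Those devices yield gap-dependent logarithmic bounds, which Theorem 1 does not assert.

**Direct Proofs.** Relative to the direct template, the saving is smaller, since our proof belongs to the same family. The textbook version uses a single event by putting $\ln T$ in the bonus, which changes the algorithm. Our cutoff at $\sqrt{ST}$ gives a single event for the algorithm as stated, and with it the high-probability bound (3). The pigeonhole step then replaces both the regrouping by pair and the convexity inequality.

## VII. Conclusion

The regret bound for Edge-MSL:C follows from one concentration event, the optimism inequality and the pigeonhole principle applied to each user. The proof gives an absolute constant, leaves no additive term and allows arbitrary mobility. Under the hypotheses of [1], the distributed lower bound follows from a telescoping sum.
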